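\documentclass{llncs}
\usepackage{amsmath,amsfonts,amssymb}

\newenvironment{reftheorem}[1]{\begin{trivlist}\item[\hskip
      \labelsep{\bf Theorem #1.}]\it}{\end{trivlist}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\IC}{\mathit{IC}}
\newcommand{\CC}{\mathit{CC}}
\newcommand{\SE}{\mathit{SE}}
\newcommand{\Ent}{\mathcal{H}}

\begin{document}

\title{On Bounding the Information Flow from Two Independent Secrets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The channel capacity of a deterministic program is its largest Shannon
information flow over all distributions of the secret input.  Yasuoka
and Terauchi showed that, for every constant $q$, having capacity at
most $q$ is a $(\lfloor 2^q\rfloor+1)$-safety property.  We ask what
happens when there are two secret inputs that are known to be
independent, so that the maximum is over product distributions only.
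For deterministic programs with finite input domains, we show that the
problem is unchanged for $q<3/2$, but that for some $q<5.3$ it is not
a $k$-safety property for any $k$.  We then prove that the same
failure occurs for \emph{every} $q\ge q_0$, where $q_0$ is a (very
large) absolute constant.  The reason is that the capacities, which
for one secret are the logarithms of the integers, become dense in
$[q_0,\infty)$.  For loop-free boolean programs and every fixed
rational $q\ge q_0$, we prove that the problem is coNEXP-hard, whereas
it is coNP-complete without the independence assumption.  On the
positive side, a violation of the bound by a margin $\epsilon$ always
has a counterexample of size polynomial in $2^q/\epsilon$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider programs that compute a public output from two secrets,
and ask how much the output reveals about them.  The answer depends on
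the distribution of the secrets, which is often unknown.  A common
remedy is to take the maximum of the Shannon information flow over all
distributions.  This is the \emph{channel capacity} $\CC(M)$ of the
program $M$, and for a deterministic program it is the logarithm of
the number of possible outputs~\cite{mc08}.

One may know nothing about the distribution of either secret and still
know that the two are independent, for instance because they were
chosen by unrelated parties.  The appropriate quantity is then the
maximum over the product distributions.  We call it the
\emph{independent capacity} and write $\IC(M)$.  For example, let
$H_1$ and $H_2$ be secret bits, and take the following programs.
\[
\begin{array}{l}
M_1\equiv O:=H_1+H_2\\
M_2\equiv \textsf{if}\;H_1=1\;\textsf{then}\;O:=2\;
          \textsf{else}\;O:=H_2
\end{array}
\]
Both have three outputs, and so both have channel capacity $\log 3$.
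Independent bits can make the output of $M_2$ uniform, but not that of
$M_1$.  In fact, $\IC(M_2)=\log 3$ and $\IC(M_1)=3/2$.

Yasuoka and Terauchi~\cite{yt11} introduced the \emph{bounding
problem}, which asks if the information flow of $M$ is at most $q$.
They showed that, for constant $q$, the Shannon bounding problem with
the uniform distribution is not a $k$-safety property for any $k$.
That is, no fixed number of execution traces suffices to refute the
bound.  They also showed that the problem becomes a
$(\lfloor 2^q\rfloor+1)$-safety property when the distribution is
universally quantified, so that $\CC(M)\le q$ can be checked by self
composition~\cite{bdr04,ta05}.  For loop-free boolean programs and
constant $q$, the latter problem is coNP-complete~\cite{yt12}.

This paper asks if these results survive when the quantifier ranges
over the product distributions.  There is some reason to expect so,
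because $\IC(M)\le q$ implies that $M$ has at most $2^q$ outputs once
either secret is fixed.  The answer is nonetheless negative.  Our
results, all for deterministic programs with finite input domains, are
as follows.  Here, $q_0$ is an absolute constant.
\begin{itemize}
\item For constant $q<3/2$, checking $\IC(M)\le q$ is a
  $(\lfloor 2^q\rfloor+1)$-safety problem.  For some constant $q<5.3$,
  it is not a $k$-safety problem for any $k$.
\item The values of $\IC$ are dense in $[q_0,\infty)$.  As a
  consequence, for every constant $q\ge q_0$, checking $\IC(M)\le q$
  is not a $k$-safety problem for any $k$.
\item For every rational constant $q\ge q_0$, checking $\IC(M)\le q$
  for loop-free boolean programs is coNEXP-hard.
\item For every $q>0$ and $0<\epsilon\le1$, if $\IC(M)>q+\epsilon$,
  then a number of traces polynomial in $2^q/\epsilon$ refutes
  $\IC(M)\le q$.
\end{itemize}
The second and third items are the main results.  Because
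$\text{coNP}\ne\text{coNEXP}$, the gap with the ordinary channel
capacity needs no complexity theoretic assumption.  The constant $q_0$
that our proof gives is very large, and we have not tried to optimize
it.

Section~\ref{sec:prelim} defines the problem.
Section~\ref{sec:ksafety} presents the $k$-safety results and the
density theorem, and Section~\ref{sec:complex} presents the complexity
results.  Section~\ref{sec:discussion} discusses variations and
limitations, Section~\ref{sec:related} reviews related work, and
Section~\ref{sec:concl} concludes.  The proofs are collected in
Appendix~\ref{app}.

\section{Preliminaries}
\label{sec:prelim}

We write $\log$ for the logarithm in base 2, $\ln$ for the natural
logarithm, and $\Ent$ for the Shannon entropy in bits.

Programs are deterministic and terminating.  They have two high
security inputs $H_1$ and $H_2$, a low security output $O$, and no low
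security input (but see Section~\ref{sec:variations}).  We identify a
program with a function $M$ on $X\times Y$, where $X$ and $Y$ are
finite non-empty sets that depend on the program.  It is convenient to
view $M$ as a table.  We call the elements of $X$, $Y$, and
$X\times Y$ its \emph{rows}, \emph{columns}, and \emph{cells}.  A
\emph{subprogram} of $M$ is its restriction to a non-empty set
$X'\times Y'\subseteq X\times Y$.

For a distribution $\mu$ on $X\times Y$, the Shannon information flow
$\SE[\mu](M)$ is the mutual information between $(H_1,H_2)$ and $O$.
As $M$ is deterministic, it equals $\Ent(O)$.  The channel capacity is
$\CC(M)=\max_\mu \SE[\mu](M)$.

\begin{definition}[Independent Capacity]
The independent capacity of $M$ is
\[
\IC(M)=\max_{a,b}\ \sum_o P_o\log\frac1{P_o}
\qquad\text{where}\qquad
P_o=\sum_{M(x,y)=o}a_xb_y ,
\]
and $a$ and $b$ range over the distributions on $X$ and $Y$,
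respectively.
\end{definition}
Note that $\IC(M')\le\IC(M)$ if $M'$ is a subprogram of $M$.  Also,
$\IC$ is not affected by renaming the outputs or by duplicating rows
or columns.

\subsection{Bounding Problem}

We compare the following two problems, where $q$ is a positive real
number.
\[
B_\CC=\{(M,q)\mid\CC(M)\le q\}\qquad
B_\IC=\{(M,q)\mid\IC(M)\le q\}
\]
Throughout the paper, $q$ is held constant.

\section{K-Safety Property}
\label{sec:ksafety}

Let $\sem M=\{((x,y),M(x,y))\mid x\in X,y\in Y\}$ be the set of traces
of $M$.  We use the notion of $k$-safety~\cite{ta05,cs08} in the form
given in~\cite{yt11}.

\begin{definition}[$k$-safety]
Let $q$ be a constant.  A \emph{counterexample} for $M$ is a set
$T\subseteq\sem M$ such that $\IC(M')>q$ for every program $M'$ with
$T\subseteq\sem{M'}$.  We say that $B_\IC$ is a $k$-safety property if
every $M$ with $\IC(M)>q$ has a counterexample of size at most $k$.
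\end{definition}

For small bounds, independence makes no difference.

\begin{theorem}
\label{thm:small}
Let $q<3/2$ be a constant.  Then $\IC(M)\le q$ iff $\CC(M)\le q$.
Hence, $B_\IC$ is a $(\lfloor2^q\rfloor+1)$-safety property.
\end{theorem}

For an arbitrary bound, a violation by a fixed margin has a small
counterexample.

\begin{theorem}
\label{thm:approx}
Let $q>0$ and $0<\epsilon\le1$.  If $\IC(M)>q+\epsilon$, then $M$ has
a subprogram $M'$ with $\IC(M')>q$ that has at most
$(6\cdot2^q/\epsilon)^4+1$ rows and at most that many columns.
\end{theorem}

Therefore, $k$-safety can fail only because of programs that barely
violate the bound.  In fact, it fails whenever such programs exist.

\begin{theorem}
\label{thm:gap}
Let $q$ be a constant.  Then $B_\IC$ is a $k$-safety property for some
$k$ iff there is $\epsilon>0$ such that no program $M$ satisfies
$q<\IC(M)\le q+\epsilon$.
\end{theorem}

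\subsection{A Small Bound without K-Safety}

The values of $\CC$ form a discrete set, and so they leave a gap above
every $q$.  The values of $\IC$ do not.

\begin{theorem}
\label{thm:explicit}
There is a constant $q$ with $\log13\le q\le\log39$ for which $B_\IC$
is not a $k$-safety property for any $k$.
\end{theorem}

The intuition is that $p\log(1/p)$ has infinite slope at $0$.  If
changing one secret can produce a new output, then an optimal
distribution gives that change a positive probability, however small.
This may bring another output within reach of a change of the other
secret, and so on.  Hence, the capacity can depend on the far end of
an arbitrarily long chain of inputs.

\subsection{K-Safety Under a Large Bound}
\label{sec:large}

The bound in Theorem~\ref{thm:explicit} is defined as a limit, and the
probabilities along the chain may decrease extremely fast.  So, one
might still hope that such bounds are exceptional, and that $k$-safety
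holds for, say, all integers $q$.  The next theorem rules this out.

\begin{theorem}
\label{thm:dense}
There is a constant $q_0$ such that, for every $q\ge q_0$ and
$\epsilon>0$, some program $M$ satisfies $q<\IC(M)<q+\epsilon$.
\end{theorem}

\begin{theorem}
\label{thm:notk}
Let $q\ge q_0$ be a constant.  Then $B_\IC$ is not a $k$-safety
property for any $k$.
\end{theorem}

We outline the construction behind Theorem~\ref{thm:dense}.  Instead
of computing the optimal distribution of a given program, we choose
the distribution first and build a program for which it is nearly
optimal.  The distribution has inputs of probability about $2^{-g}$
for every $g$ in a long range, and the error is exponentially small in
the length of the range.

The program has three ingredients.  First, we divide most of the cells
between two outputs, using the columns of probability $2^{-g}$ like
the digits of a binary expansion, so that every row and column
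satisfies the first-order condition for optimality.  Because the
objective is not concave, this is not enough.  So, second, we give
each unlikely input an output of its own, called a \emph{link}, which
makes it costly to take probability away from that input.  The links
create a new danger, as it may pay to move probability onto both the
row and the column of a link.  So, third, we group the unlikely inputs
into blocks and give each block a shared output, called an
\emph{anchor}.  An anchor contributes much to the entropy, per unit of
probability, only while its block is very unlikely, and this makes it
costly to move probability into the block.

\section{Complexities for Loop-free Boolean Programs}
\label{sec:complex}

We use the loop-free boolean programs of~\cite{yt11}, which are built
from assignments of boolean formulas by sequencing and conditionals.
The high security variables are divided into two groups, whose initial
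values are $H_1$ and $H_2$.  The variables within a group may be
correlated.  The low security variables are initialized to constants,
and $O$ is their final value.  A boolean circuit can be translated to
such a program in polynomial time by using one variable per gate and
clearing the non-output variables at the end.

For these programs and constant $q$, the problem $B_\CC$ is
coNP-complete~\cite{yt12}.  Independence raises the complexity by at
least an exponential.

\begin{theorem}
\label{thm:nexp}
Let $q\ge q_0$ be a rational constant.  Then $B_\IC$ is coNEXP-hard
for loop-free boolean programs, and coNP-hard for programs given as
tables.
\end{theorem}

The reductions are polynomial-time many-one.  The construction of
Section~\ref{sec:large} can hold exponentially many inputs at
prescribed probabilities while the capacity stays near $q$.  We let
these inputs be the vertices of a graph to be 3-colored.

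The difficulty lies in the precision.  Define the \emph{gap problem}
as follows: given a loop-free boolean program $M$ and
$0<\epsilon\le1$, with the promise that $\IC(M)\le q$ or
$\IC(M)>q+\epsilon$, decide if $\IC(M)\le q$.

\begin{theorem}
\label{thm:promise}
Let $q>0$ be a rational constant, and let a positive integer $j$ be
given in unary.  The gap problem with $\epsilon=1/j$ is coNP-complete.
If $q\ge q_0$, then the gap problem with $\epsilon=2^{-j}$ is
coNEXP-complete.
\end{theorem}

\section{Discussion}
\label{sec:discussion}

\subsection{Low Security Inputs and Other Definitions}
\label{sec:variations}

Suppose that $M$ has a low security input $L$, and that $H_1$ and
$H_2$ are required to be independent given $L$.  Then the maximum of
the flow $\Ent(O|L)$ is $\max_\ell\IC(M(\ell))$, where $M(\ell)$ is
$M$ with $L$ fixed to $\ell$.  So, the set of capacities is the same,
and counterexamples can be taken within a single $\ell$.  Our negative
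results also hold for more than two independent secrets, because a
program may ignore the additional ones.

The phenomenon does not occur for the min entropy or the guessing
entropy.  For deterministic programs without low security inputs, the
flow under those definitions is maximized by the uniform
distribution~\cite{yt11}, which is a product distribution.

\subsection{Limitations}

We do not know the infimum of the bounds at which $k$-safety fails.
Theorems~\ref{thm:small} and~\ref{thm:explicit} place it between $3/2$
and $\log39$.  Nor do we know if $q_0$ can be made small.  Finally, we
prove complexity upper bounds only for the gap problems.  The exact
problem compares $q$ with the maximum of a transcendental function,
and we have no bound on the precision that this requires.

\section{Related Work}
\label{sec:related}

The bounding problem and the $k$-safety of $B_\CC$ under a constant
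bound are due to Yasuoka and Terauchi~\cite{yt11}, who later
classified these problems as hyperproperties and proved the
coNP-completeness quoted above~\cite{yt12}.  Heusser and
Malacaria~\cite{hm10} check constant bounds on the channel capacity of
real software by self composition.  Chadha, Kini, and
Viswanathan~\cite{ckv14} show that the Shannon bounding problem with
the uniform distribution is PSPACE-complete for boolean programs with
loops.  Theorem~\ref{thm:nexp} needs neither loops nor a variable
bound.

In information theory, $\IC(M)$ is the sum capacity of a deterministic
two-user multiple access channel~\cite{ahl71,liao72}, and it is known
that the optimization is not convex~\cite{calvo10}.  The closest
result to ours is by Leditzky et al.~\cite{lals20}, who prove that
computing the sum capacity of a channel given as a table is NP-hard.
Seshadri et al.~\cite{slss22} give a quasi-polynomial time algorithm
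for a fixed additive precision.  The last step of our reduction
follows~\cite{lals20} in making the two inputs play a two-player game.
Their channels are noisy, and their threshold is the logarithm of the
number of question pairs, which grows with the instance.  Our channels
are deterministic, and our threshold is any sufficiently large
rational constant.  Most of our proof is devoted to this difference.
We are not aware of previous work on the density of the sum capacities
of deterministic channels.

Theorems~\ref{thm:gap} and~\ref{thm:explicit} parallel the work of
Frankl and R\"odl~\cite{fr84}, who related gaps among the densities of
hypergraphs to finite families of witnesses and showed that such gaps
need not exist.  The use of Carath\'eodory's theorem to reduce the
support of an input distribution, as in Theorem~\ref{thm:approx}, is
standard (cf.~\cite{gal68}).  It ordinarily gives a bound in terms of
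the number of outputs, which is unbounded in our setting.

\section{Conclusion}
\label{sec:concl}

We have studied the constant-bound problem for the Shannon capacity of
a deterministic program with two independent secrets.  For every
sufficiently large bound, the problem is not a $k$-safety property for
any $k$, and if the bound is also rational, it is coNEXP-hard for
loop-free boolean programs.  Thus, the simplification gained by
quantifying over the input distribution depends on allowing the
secrets to be correlated.  Counterexamples of bounded size are
recovered when the bound is violated by a fixed margin.

\appendix
\section{Proofs}
\label{app}

For a vector $a$ and a set $S$ of indices, we write
$a(S)=\sum_{x\in S}a_x$.  The subprogram \emph{spanned} by a non-empty
$T\subseteq\sem M$ consists of the rows and columns that occur in $T$.

\begin{reftheorem}{\ref{thm:small}}
Let $q<3/2$ be a constant.  Then $\IC(M)\le q$ iff $\CC(M)\le q$.
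Hence, $B_\IC$ is a $(\lfloor2^q\rfloor+1)$-safety property.
\end{reftheorem}
\begin{proof}
If $M$ has one output, both capacities are $0$.  Otherwise, some row
or column is not constant, say the row $x$.  If $M$ has two outputs,
it follows that both capacities are $1$.

Suppose that $M$ has at least three outputs.  We show $\IC(M)\ge3/2$.
This is clear if the row $x$ has three outputs.  If not, take a cell
$(x',y)$ whose output does not occur in the row $x$, and take $y'$
with $M(x,y')\ne M(x,y)$.  The subprogram on $\{x,x'\}\times\{y,y'\}$
has at least three outputs, so uniform inputs give entropy at least
$3/2$.

Finally, $\lfloor2^q\rfloor+1$ traces with distinct outputs form a
counterexample.\qed
\end{proof}

\begin{reftheorem}{\ref{thm:approx}}
Let $q>0$ and $0<\epsilon\le1$.  If $\IC(M)>q+\epsilon$, then $M$ has
a subprogram $M'$ with $\IC(M')>q$ that has at most
$(6\cdot2^q/\epsilon)^4+1$ rows and at most that many columns.
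\end{reftheorem}
\begin{proof}
If some row or column has more than $2^q$ outputs, take
$\lfloor2^q\rfloor+1$ of its cells with distinct outputs.  Otherwise,
let $(a,b)$ be optimal, and let $X_o$ and $Y_o$ be the sets of rows
and columns in which $o$ occurs.  We have $\sum_oa(X_o)\le2^q$,
$\sum_ob(Y_o)\le2^q$, and $P_o\le a(X_o)b(Y_o)$.  By the
Cauchy--Schwarz inequality, $\sum_o\sqrt{P_o}\le2^q$.  Let
$\delta=(\epsilon/(6\cdot2^q))^4$.  Because
$p\log(1/p)\le6p^{3/4}$,
\[
\sum_{o:P_o<\delta}P_o\log\frac1{P_o}
\le6\delta^{1/4}\sum_o\sqrt{P_o}\le\epsilon .
\]
So, the outputs with $P_o\ge\delta$ contribute more than $q$ to the
entropy, and there are at most $1/\delta$ of them.  For fixed $b$, the
vector of their probabilities is linear in $a$.  By Carath\'eodory's
theorem, we can replace $a$ by a distribution supported on at most
$1/\delta+1$ rows without changing this vector.  We then do the same
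for $b$.  The two supports give $M'$.\qed
\end{proof}

\begin{reftheorem}{\ref{thm:gap}}
Let $q$ be a constant.  Then $B_\IC$ is a $k$-safety property for some
$k$ iff there is $\epsilon>0$ such that no program $M$ satisfies
$q<\IC(M)\le q+\epsilon$.
\end{reftheorem}
\begin{proof}
($\Rightarrow$) If $\IC(M)>q$, then a counterexample of size at most
$k$ spans a subprogram $M'$ with $q<\IC(M')\le\IC(M)$.  Up to
renaming, there are finitely many programs with at most $k$ rows and
$k$ columns.  Hence, the values of $\IC$ above $q$ have a least
element.

($\Leftarrow$) We may assume $\epsilon\le1$.  If $\IC(M)>q$, then
$\IC(M)>q+\epsilon$.  For the subprogram $M'$ of
Theorem~\ref{thm:approx}, $\sem{M'}$ is a counterexample whose size is
bounded in terms of $q$ and $\epsilon$.\qed
\end{proof}

\begin{reftheorem}{\ref{thm:explicit}}
There is a constant $q$ with $\log13\le q\le\log39$ for which $B_\IC$
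is not a $k$-safety property for any $k$.
\end{reftheorem}
\begin{proof}
Let $\Gamma$ be a bipartite graph whose two sides are called rows and
columns.  A \emph{part} of $\Gamma$ is a program on finitely many of
its rows and columns that outputs $(x,y)$ if $x$ and $y$ are adjacent,
and $*$ otherwise.  Let $\IC(\Gamma)$ be the supremum of $\IC$ over
the parts.

Let $\Gamma$ be the disjoint union of the following graphs, and let
$q=\IC(\Gamma)$.
\begin{itemize}
\item A ray $x_0,y_0,x_1,y_1,\dots$, with 11 pendant columns attached
  to the row $x_0$.
\item Infinitely many copies of a two-way infinite path with one
  pendant column attached to one of its rows.
\end{itemize}
The row $x_0$ has 13 outputs, every other row has at most 4, and every
column has at most 3.  By independence, the mutual information
satisfies $\mathcal I(O;H_1)\le\mathcal I(O;H_1|H_2)=\Ent(O|H_2)$.
So, in any part,
\begin{equation}
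\label{eq:head}
\Ent(O)\le\Ent(O|H_1)+\Ent(O|H_2)
\le\log12+a_{x_0}\log\tfrac{13}4 .
\end{equation}
It follows that $\log13\le q\le\log39$.

Let $\Gamma_n$ be $\Gamma$ with a new pendant column attached to
$x_n$.  We claim that $\IC(\Gamma_n)>q$.  Take a part $M$ of $\Gamma$
that contains the ray up to $x_n$ and has $\IC(M)\ge\log13$, and let
$(a,b)$ be optimal for it.  By \eqref{eq:head},
$a_{x_0}\ge\log(13/12)/\log(13/4)$.  For any column $y$ of $M$, the
derivative of the entropy as $b$ moves toward the point mass at $y$ is
not positive.  That is,
\[
\sum_xa_x\log\frac1{P_{M(x,y)}}\le\IC(M)\le\log39 .
\]
So, if $x$ is adjacent to $y$ and $a_x\ge\eta>0$, then
$b_y\ge39^{-1/\eta}$.  The same holds with rows and columns exchanged.
Following the ray, we get $a_{x_n}\ge\eta_n$ for some $\eta_n>0$ that
does not depend on $M$.

Now, give probability $s$ to the new column and multiply $b$ by $1-s$.
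By the concavity of $p\log(1/p)$, the old outputs contribute at least
$(1-s)\IC(M)$ to the entropy.  The new output contributes at least
$s\eta_n\log(1/s)$.  Taking the supremum over $M$,
\[
\IC(\Gamma_n)\ge(1-s)q+s\eta_n\log(1/s),
\]
which exceeds $q$ for small $s$.  This proves the claim.

Take a part of $\Gamma_n$ with $\IC>q$, and a set $T$ of fewer than
$n$ of its traces.  The subprogram spanned by $T$ omits $x_i$ for some
$1\le i\le n$.  Move its vertices on the ray beyond $x_i$, and the new
column if present, to an unused copy of the two-way path.  This shows
that, up to renaming, it is a part of $\Gamma$.  So, it has
$\IC\le q$, and $T$ is not a counterexample.  As $n$ is arbitrary, the
theorem follows.\qed
\end{proof}

\paragraph*{\bf Weighted programs}
A \emph{weighted program} is a program $M$ with a positive rational
weight $w_o$ for each output $o$.  Its objective is
\[
F(a,b)=\sum_oP_o\ln\frac{w_o}{P_o}.
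\]

\begin{lemma}
\label{lem:weights}
Let $N$ be a positive integer such that all $Nw_o$ are integers, and
let $D$ be their least common multiple.  Let $M^N$ be the program
whose rows are the pairs $(x,u)$ with $0\le u<D$, and whose output at
$((x,u),y)$ is $(o,\,u\bmod Nw_o)$ where $o=M(x,y)$.  Then
$\IC(M^N)\ln2=\ln N+\max F$.
\end{lemma}
\begin{proof}
Given $o$, the second component of the output has at most $Nw_o$
values.  So, the entropy in natural units is at most $\ln N+F(a,b)$,
where $a$ is the distribution of $x$.  Equality holds when $u$ is
uniform and independent of $x$.\qed
\end{proof}

\paragraph*{\bf The construction}
We fix the constants
\[
\sigma=2^{-29},\quad\tau=32\sigma,\quad m=1-\tau,\quad
Z=32\cdot31\sigma^2,\quad\kappa=2^{-60},\quad\xi=10^{-3}.
\]
The parameters are a power of two $J\ge2^{30}$, integers $n\ge0$ and
$G\ge2(J+n)^2$, and a real number $c$ with $|c|\le\tau/(2J)$.  We
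build a weighted program with $\max F=c+O(2^{-G})$ whose set of
weights depends only on $J$.  We write $o(1)$ for a quantity that
tends to $0$ as $J\to\infty$, \emph{uniformly in everything else}.
The constants in $O(\cdot)$ are absolute.
Lemmas~\ref{lem:sums}--\ref{lem:near} are asserted for sufficiently
large $J$.

The set $V$ of \emph{nodes} consists of the following, where $g(v)$ is
called the \emph{depth} of $v$.
\begin{itemize}
\item The \emph{spine nodes} $s_g$ for $30\le g\le G$, with
  $g(s_g)=g$.
\item The \emph{tree nodes}, which are the binary strings $v$ of
  length $|v|\le n$, with $g(v)=(J+|v|)^2$.  (They matter only for
  Theorem~\ref{thm:nexp}.)
\end{itemize}
Let $\omega_v=2^{-g(v)}$.  A node is \emph{deep} if $g(v)\ge J$, and
\emph{shallow} otherwise.  Each deep node $v$ has a \emph{parent}
$\pi v$.  The parent of $s_g$ is $s_{\lfloor g/2\rfloor}$, the parent
of the empty string is $s_J$, and the parent of any other string is
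obtained by deleting its last bit.  For each integer $r$ with
$\log J\le r\le\log G$, let $V_r=\{v\mid2^r\le g(v)<2^{r+1}\}$.  These
sets partition the deep nodes, and $r<g(\pi v)<g(v)$ for $v\in V_r$.

\begin{lemma}
\label{lem:sums}
The following hold.
\begin{itemize}
\item[(a)] $\omega(V)=\sigma+O(2^{-J})$, and
  $\sum_{v\text{ deep}}\omega_v=2^{1-J}(1+o(1))$.
\item[(b)] $\sum_{v\text{ deep}}g(v)\omega_v\le
  \sum_{v\text{ deep}}g(v)\omega_{\pi v}=o(1)$.
\item[(c)] $\omega(V_r)=2^{-2^r(1+o(1))}$.
\item[(d)] $\sum_{v\in V_r}\omega_v/\omega_{\pi v}=O(2^{-2^{r/2}})$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), the spine nodes give geometric sums, and the tree nodes
contribute $\sum_j2^{j-(J+j)^2}=O(2^{-J^2})$.  The second sum in (b)
is at most
\[
\sum_{g\ge J}g2^{-\lfloor g/2\rfloor}+J^22^{-J}
+\sum_{j\ge1}(J+j)^22^{j-(J+j-1)^2}=o(1).
\]
For (c), the spine nodes contribute between $2^{-2^r}$ and
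$2\cdot2^{-2^r}$.  There are at most $2^{1+2^{(r+1)/2}}$ tree nodes in
$V_r$, and each contributes at most $2^{-2^r}$.  For (d), the node
$s_g$ contributes at most $2^{-g/2}$, where $g\ge2^r$.  The strings of
length $j$ together contribute at most $2^{-(J+j)}$, where
$J+j\ge2^{r/2}$.\qed
\end{proof}

The rows and the columns are both indexed by the set of \emph{inputs}
\[
X=\{0\}\cup(V\times\{0,\dots,31\}).
\]
An input $(v,i)$ is deep or shallow if $v$ is.  The sets
$V_r\times\{i\}$ are called \emph{blocks}.  We specify each output by
the set of cells at which it occurs.  The cell $(0,0)$ has the output
$*$, of weight $m^2$.  Each of the following sets is a separate
output.  Here, $\zeta$ is a rational number, depending only on $J$,
within $1/J$ of $2^{-1/m}$.
\[
\begin{array}{l@{\quad}l@{\quad}l}
\text{kind}&\text{cells}&\text{weight}\\\hline
\text{shallow border}&\{(v,i)\}\times\{0\},\ v\text{ shallow}
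   &m\omega_v\\
\text{deep border}&\{x\mid x\text{ deep}\}\times\{0\}
   &m2^{6-J}\zeta\\
\text{link}&\{(v,i)\}\times\{(\pi v,i)\},\ v\text{ deep}&\kappa\\
\text{anchor}&(V_r\times\{i\})\times\{(s_r,i)\}&\kappa
\end{array}
\]
We call these the \emph{row-type} outputs.  Each has the form
$S\times\{y\}$, and we call $y$ its \emph{base}.  The transpose
$\{y\}\times S$ of each is another output of the same weight, said to
be of \emph{column type}.  All these sets are disjoint because
$r<g(\pi v)<g(v)$ for $v\in V_r$.  Links and anchors are called
\emph{rare}.  Among the row-type rare outputs, each input belongs to
the set $S$ of at most two, and is the base of at most four.

The remaining cells have one of three outputs, called \emph{fillers}.
Every remaining cell of the form $((v,i),(v',i))$ has the output
$\odot$, of weight $32\sigma^2$.  For $i\ne i'$, the cell
$((v,i),(v',i'))$ has the output $\oplus$ if the bitwise exclusive-or
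of $i$ and $i'$ is at most $t(v,v')$, and $\ominus$ otherwise.  Here,
$t:V\times V\to\{0,\dots,31\}$ is a symmetric table to be chosen.  The
weights of $\oplus$ and $\ominus$ are $Z$ and $Z/4$.  Note that, for
each $i$, exactly $t(v,v')$ values of $i'$ give $\oplus$.

Let $\lambda\in[1-1/J,1+1/J]$ and $\theta\in[1/4,3/4]$ also be numbers
to be chosen.  The intended distribution $\mu$ of both secrets is
\[
\mu_{(v,i)}=\lambda\omega_v,\qquad\mu_0=1-32\lambda\omega(V).
\]
We define a reference distribution $p$ on the outputs.  For
$o\notin\{\oplus,\ominus\}$, let $p_o$ be the probability of $o$ when
$a=b=\mu$.  The remaining probability is $Z'=Z+o(1)$, and we let
$p_\oplus=\theta Z'$ and $p_\ominus=(1-\theta)Z'$.  Thus, $p$ does not
depend on $t$.  Define
\[
\phi_o=\ln(w_o/p_o),\qquad R_x=\sum_y\mu_y\phi_{M(x,y)} .
\]
Note that $\phi_{M(x,y)}=\phi_{M(y,x)}$.  By Lemma~\ref{lem:sums},
\begin{equation}
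\label{eq:phi}
\begin{array}{l@{\quad}l}
\phi_o=o(1)&\text{for $*$, $\odot$, and the shallow borders,}\\
\phi_o=-(\ln2)/m+o(1)&\text{for the deep borders,}\\
\phi_o=2^r(\ln2+o(1))&\text{for the anchors of $V_r\times\{i\}$,}\\
1\le\phi_o\le2g(v)&\text{for the rare outputs with $(v,i)\in S$.}
\end{array}
\end{equation}

\begin{lemma}
\label{lem:tune}
We can choose $\lambda$, $\theta$, and $t$ so that
$\phi_\oplus=\ln2+o(1)$, $\phi_\ominus=-\ln2+o(1)$, and
\[
\sum_op_o\phi_o=c+O(2^{-G}),\qquad
R_x=c+O(2^{-G})\quad\text{for all }x\in X .
\]
The table $t$ depends on a tree node only through its length.  For
fixed $J$ and rational $c$, it can be computed in time polynomial in
$G$ and the size of $c$.
\end{lemma}
\begin{proof}
\emph{Choice of $\lambda$.}  We have $\phi_*=2\ln(m/\mu_0)$, and
$\phi_o=\ln(m/\mu_0)-\ln\lambda$ for the shallow borders.  Also,
$\mu_0=1-\tau\lambda+O(2^{-J})$.  Therefore,
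\[
R_0=(1+\mu_0)\ln\frac m{\mu_0}-(1-\mu_0)\ln\lambda+O(2^{-J})
=\frac\tau m(\lambda-1)+O(J^{-2}).
\]
Because $|c|\le\tau/(2J)$, the function $R_0-c$, which does not depend
on $\theta$ or $t$, changes sign on the range of $\lambda$.  We choose
$\lambda$ with $R_0=c+O(2^{-G})$.

\emph{Choice of $\theta$.}  By \eqref{eq:phi} and
Lemma~\ref{lem:sums}(a,b),
\[
\sum_op_o\phi_o=Z\Bigl(\theta\ln\frac1\theta
+(1-\theta)\ln\frac1{4(1-\theta)}\Bigr)+o(1).
\]
The expression in parentheses is strictly increasing on $[1/4,3/4]$
and vanishes at $1/2$.  So, we can choose $\theta$ with
$\sum_op_o\phi_o=c+O(2^{-G})$, and then $\theta=1/2+o(1)$.  This gives
the claimed values of $\phi_\oplus$ and $\phi_\ominus$.

\emph{The condition on $t$.}  For $x=(v,i)$, we have
\[
R_x=\rho_v+\lambda\sum_{v'}\omega_{v'}
\bigl(31\phi_\ominus+t(v,v')(\phi_\oplus-\phi_\ominus)\bigr),
\]
where $\rho_v$ is the contribution of the column $0$ and the columns
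$(v',i)$.  It does not depend on $i$ or $t$, and it depends on a tree
node only through its length.  We claim that $\rho_v=o(1)$.  The cells
with the output $\odot$ contribute $o(1)$.  So do the column-type rare
outputs with base $x$, by \eqref{eq:phi} and Lemma~\ref{lem:sums}(b).
If $v$ is shallow, only its border remains, and this contributes
$o(1)$.  If $v\in V_r$, then its link contributes $o(1)$ by
Lemma~\ref{lem:sums}(b), the deep border contributes $-\ln2+o(1)$, and
its anchor contributes $\lambda2^{-r}\cdot2^r(\ln2+o(1))$.  This
proves the claim.  Solving $R_x=c$, it therefore suffices to achieve
\begin{equation}
\label{eq:target}
\sum_{v'}\omega_{v'}t(v,v')=\eta_v+O(2^{-G})\quad\text{for all }v,
\end{equation}
for certain numbers $\eta_v=15.5\sigma+o(1)$ that do not depend on
$t$.

\emph{Choice of $t$.}  Below, all indices of sums start at $30$.  Let
$\sigma'=\sum_{g\le G}2^{-g}$.  Put $t(v,v')=0$ if both are tree
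nodes.  For a tree node $v$, let $z=\eta_v/\sigma'$.  Let $Q_g$ be an
integer within $1$ of $z\sum_{g'\le g}2^{g-g'}$, with $Q_{29}=0$,
making the same choices for strings of the same length.  Put
\[
t(v,s_g)=t(s_g,v)=Q_g-2Q_{g-1}.
\]
This is within $3$ of $z=15.5+o(1)$.  Also,
$\sum_g2^{-g}t(v,s_g)=2^{-G}Q_G$ is within $2^{-G}$ of $\eta_v$.  So,
\eqref{eq:target} holds for $v$.

For the spine nodes, define
\[
\begin{array}{c}
\displaystyle
\eta'_g=\eta_{s_g}-\sum_{v\text{ tree}}\omega_vt(s_g,v),\qquad
\bar\eta=\frac1{\sigma'}\sum_g2^{-g}\eta'_g,\\[3ex]
z(g,h)=(\eta'_g+\eta'_h-\bar\eta)/\sigma' .
\end{array}
\]
Then $z(g,h)=15.5+o(1)$ and $\sum_h2^{-h}z(g,h)=\eta'_g$.  Let
$Q_{g,h}=Q_{h,g}$ be an integer within $1$ of
$\sum_{g'\le g,\,h'\le h}2^{g-g'+h-h'}z(g',h')$, with $Q_{g,h}=0$ if
$g$ or $h$ is $29$.  Put
\[
t(s_g,s_h)=Q_{g,h}-2Q_{g-1,h}-2Q_{g,h-1}+4Q_{g-1,h-1}.
\]
This is within $9$ of $z(g,h)$, and so it lies in $\{0,\dots,31\}$.
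The sum $\sum_h2^{-h}t(s_g,s_h)$ telescopes to
$2^{-G}(Q_{g,G}-2Q_{g-1,G})$, which is within $3\cdot2^{-G}$ of
$\eta'_g$.  So, \eqref{eq:target} holds for $s_g$.

\emph{Running time.}  After the tree nodes are grouped by length,
every sum above has polynomially many terms and can be evaluated to
$O(G)$ bits in polynomial time.  The functions that determine
$\lambda$ and $\theta$ have bounded derivatives, so bisection finds
suitable rational values in $O(G)$ steps.  The integers $Q$ need only
be within $1$ of their targets, and so approximate evaluation suffices
for them too.\qed
\end{proof}

From now on, $\lambda$, $\theta$, and $t$ are as in
Lemma~\ref{lem:tune}.  Let $d(s,s')=s\ln(s/s')-s+s'\ge0$.  We use the
following facts, where $s,u\ge0$ and $s',u',w>0$.
\begin{align}
&(s-s')^2\le2\max(s,s')\,d(s,s')\label{eq:quad}\\
&d(su,s'u')=u\,d(s,s')+s\,d(u,u')+(s-s')(u-u')\label{eq:prod}\\
&su\ln\frac w{su}\le3w^{1/3}(su)^{2/3}\le w^{1/3}(2s+u^2)
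  \label{eq:amgm}
\end{align}
The first is Taylor's theorem, the second follows by expanding both
sides, and the third follows from $\ln z\le3z^{1/3}$ and the
inequality of arithmetic and geometric means.

For distributions $a$ and $b$ on $X$, let
\[
\alpha=a-\mu,\qquad\beta=b-\mu,\qquad
\Delta=\sum_{x\ne0}(|\alpha_x|+|\beta_x|).
\]
Because $P$ and $p$ both sum to $1$,
\begin{equation}
\label{eq:F}
F(a,b)=\sum_oP_o\phi_o-\sum_od(P_o,p_o).
\end{equation}
Let $\hat F(a,b)\ge F(a,b)$ be the same expression with the terms
$d(P_o,p_o)$ of the three fillers omitted.  We have
$a_xb_y=\alpha_x\beta_y+a_x\mu_y+\mu_xb_y-\mu_x\mu_y$.  So, by
Lemma~\ref{lem:tune} and symmetry,
\begin{equation}
\label{eq:bilinear}
\sum_oP_o\phi_o=c+O(2^{-G})+\sum_{x,y}\alpha_x\beta_y\phi_{M(x,y)} .
\end{equation}

\begin{lemma}
\label{lem:lower}
$F(\mu,\mu)=c+O(2^{-G})$.
\end{lemma}
\begin{proof}
For $a=b=\mu$, the distributions $P$ and $p$ agree except that
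$P_\oplus-p_\oplus=p_\ominus-P_\ominus=\delta$ for some $\delta$.  By
\eqref{eq:bilinear} and Lemma~\ref{lem:tune},
\[
\delta(\phi_\oplus-\phi_\ominus)
=\sum_oP_o\phi_o-\sum_op_o\phi_o=O(2^{-G}).
\]
So, $\delta=O(2^{-G})$.  As $p_\oplus,p_\ominus\ge Z/5$ and
$d(s,s')\le(s-s')^2/s'$, the lemma follows from \eqref{eq:F} and
\eqref{eq:bilinear}.\qed
\end{proof}

\begin{lemma}
\label{lem:far}
If $\min(a_0,b_0)\le1-\xi$, then $F(a,b)\le-\xi/2$.  This remains true
if the total probability of the fillers is redistributed among them
arbitrarily.
\end{lemma}
\begin{proof}
The output $*$ contributes at most $P_*\ln(1/P_*)\le1-P_*$.  Any other
output contributes $-2P_o+P_o\ln(e^2w_o/P_o)$.  For the borders and
fillers, the last term is at most $ew_o$, and their weights sum to at
most $3\tau$.  For a row-type rare output $S\times\{y\}$, it is at
most $2^{-19}(2a(S)+b_y^2)$ by \eqref{eq:amgm}.  These bounds sum to
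at most $8\cdot2^{-19}$, and likewise for the column type.  Therefore,
$F\le-(1-P_*)+10^{-4}$.  Finally, $P_*=a_0b_0\le1-\xi$.\qed
\end{proof}

\begin{lemma}
\label{lem:near}
If $\min(a_0,b_0)\ge1-\xi$, then
$\hat F(a,b)\le c+O(2^{-G})-\Delta^2$.
\end{lemma}
\begin{proof}
Let $T_o=\phi_o\sum_{M(x,y)=o}\alpha_x\beta_y-d(P_o,p_o)$, with the
last term omitted if $o$ is a filler.  By \eqref{eq:bilinear}, it
suffices to show $\sum_oT_o\le-\Delta^2$.

We give the definitions and estimates for the row-type outputs.  Those
for the column type are obtained by exchanging $a$ and $b$.  For
$o=S\times\{y\}$, let $K_o=b_y\,d(a(S),\mu(S))$.  By \eqref{eq:prod},
\begin{equation}
\label{eq:rect}
T_o\le(\phi_o-1)\alpha(S)\beta_y-K_o .
\end{equation}
The \emph{outputs of a block} $B=V_r\times\{i\}$ of rows are its
anchor and the links of its members.  We call $B$ \emph{overloaded} if
$a(B)\ge u_r$, where $u_r=2^{-2^r/8}$, and \emph{normal} otherwise.
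By Lemma~\ref{lem:sums}(c), $\mu(B)=o(1)u_r$.

Let $K$ be the sum of $K_o$ over the borders and the outputs of the
normal blocks, of both types.  Let $W$ be the sum of $a(B)$ over the
overloaded blocks of rows, plus the sum of $b(B)$ over the overloaded
blocks of columns.

\smallskip\noindent\emph{Step 1: outputs that are not rare.}
These have $|\phi_o|\le1$.  As $\alpha$ and $\beta$ each sum to $0$,
we have $\|\alpha\|_1+\|\beta\|_1\le2\Delta$, and so
$\|\alpha\|_1\|\beta\|_1\le\Delta^2$.  Using \eqref{eq:rect} for the
borders and $d\ge0$ for $*$, the sum of $T_o$ over these outputs is at
most $2\Delta^2-\sum_{o\text{ border}}K_o$.

\smallskip\noindent\emph{Step 2: normal blocks.}
Let $o=S\times\{y\}$ be rare, and suppose that $a(S),\mu(S)\le u$.
Then
\begin{equation}
\label{eq:stiff}
|\alpha(S)|\le2\sqrt{(u/\mu_y)K_o}+2(u/\mu_y)\Delta .
\end{equation}
Indeed, if $b_y\ge\mu_y/2$, then the first term suffices by
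\eqref{eq:quad}.  Otherwise, $\Delta\ge|\beta_y|\ge\mu_y/2$, and the
second term is at least $u$.

Let $B=V_r\times\{i\}$ be normal, and let
$\Delta_B=\sum_{x\in B}|\alpha_x|$.  We have
\[
\Delta_B=\alpha(B)+2\sum_{x\in B,\ \alpha_x<0}|\alpha_x| .
\]
Apply \eqref{eq:stiff} to the anchor with $u=u_r$, and to the link of
each $x$ with $\alpha_x<0$ with $u=\mu_x$.  By
Lemma~\ref{lem:sums}(d), the sum of the ratios $u/\mu_y$ involved is
at most
\[
\epsilon_r^2:=\frac{u_r}{\lambda2^{-r}}
+\sum_{v\in V_r}\frac{\omega_v}{\omega_{\pi v}}=O(2^{-2^{r/2}}).
\]
By the Cauchy--Schwarz inequality and $\epsilon_r\le1$,
\begin{equation}
\label{eq:block}
\Delta_B\le4\epsilon_r(\sqrt K+\Delta).
\end{equation}
The outputs of $B$ have $1\le\phi_o\le2^{r+2}$.  So, their terms
$(\phi_o-1)\alpha(S)\beta_y$ in \eqref{eq:rect} sum to at most
$2^{r+3}\Delta_B\Delta$.  There are 32 blocks of rows and 32 blocks of
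columns for each $r$, and $\sum_{r\ge\log J}2^r\epsilon_r=o(1)$.
Hence, the sum of $T_o+K_o$ over the outputs of all normal blocks is
at most $o(1)(K+\Delta^2)$.

\smallskip\noindent\emph{Step 3: overloaded blocks.}
Let $B=V_r\times\{i\}$ be overloaded, let $A=a(B)$, and let
$o=S\times\{y\}$ be an output of $B$.  Substitute
$\alpha(S)\beta_y=P_o-\mu(S)b_y-\mu_y\alpha(S)$ in the definition of
$T_o$, and drop the terms $-\phi_o\mu(S)b_y$ and $-p_o$.  We get
\begin{equation}
\label{eq:over}
T_o\le P_o\ln\frac{e\kappa}{P_o}-\phi_o\mu_y\alpha(S).
\end{equation}
For the anchor, the second term is $-(\ln2+o(1))A$, by \eqref{eq:phi}
and $\mu(B)=o(1)A$.  For the link of $x=(v,i)$, it is at most
$\phi_o\mu_y\mu_x\le2g(v)\lambda\omega_{\pi v}A$.  By
Lemma~\ref{lem:sums}(b), these bounds sum to $o(1)A$.

Consider the first term of \eqref{eq:over}.  If $b_y\ge2\mu_y$, then
$b_y\le2\beta_y$, and by \eqref{eq:amgm} the term is at most
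$2^{-17}(a(S)+\beta_y^2)$.  Otherwise, $P_o\le2\mu_yA\le1/e$, and the
term is at most
\[
P_o\ln\frac1{P_o}\le2\mu_yA\ln\frac1{2\mu_yA}
\le2\mu_yA\ln\frac1{\mu_yu_r}.
\]
For the anchor, the last expression is $(\frac14\ln2+o(1))A$.  For the
link of $(v,i)$, it is at most $2g(v)\lambda\omega_{\pi v}A$, and
these bounds again sum to $o(1)A$.

Because $\frac34\ln2-2^{-16}>\frac12$, the sum of $T_o$ over the
outputs of $B$ is at most $-A/2+2^{-17}\sum_o\beta_{y(o)}^2$, where
$y(o)$ is the base of $o$.  Each input is the base of at most four
rare outputs of each type.  So, all the overloaded blocks together
contribute at most $-W/2+2^{-15}\Delta^2$.

\smallskip\noindent\emph{Step 4: conclusion.}
Adding up Steps 1--3, we have
\begin{equation}
\label{eq:total}
\sum_oT_o\le3\Delta^2-\tfrac12(K+W).
\end{equation}
It remains to bound $\Delta$.  Let $x$ be shallow and let
$o=\{x\}\times\{0\}$.  By \eqref{eq:quad} and $b_0\ge1/2$, we have
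$\alpha_x^2\le4(a_x+\mu_x)K_o$.  Each of $a$, $b$, and $\mu$ gives
probability at most $\xi$ to $X\setminus\{0\}$.  So, by the
Cauchy--Schwarz inequality, the shallow rows and columns contribute at
most $4\sqrt{\xi K}$ to $\Delta$.  The overloaded blocks contribute at
most $2W$, which is at most $4\sqrt{\xi W}$ because $W\le2\xi$.  The
normal blocks contribute $o(1)(\sqrt K+\Delta)$ by \eqref{eq:block}.
Therefore,
\[
\Delta^2\le(32\xi+o(1))(K+W)\le\tfrac18(K+W).
\]
With \eqref{eq:total}, this gives $\sum_oT_o\le-\Delta^2$.\qed
\end{proof}

We now fix $J$.  Let $C$ be an absolute constant such that the error
terms in Lemmas~\ref{lem:lower} and~\ref{lem:near} are at most
$C2^{-G}$ in absolute value, and let $c_0=\tau/(2J)$.  We take $J$ so
large that the lemmas hold and
\[
\phi_\odot-\phi_\ominus\ge\tfrac12,\qquad
(C+1)2^{-J^2}\le\tfrac1{64},\qquad 2^{-J^2}\le c_0 .
\]
The weights come from a finite set that does not depend on $n$, $G$,
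or $c$.  Let $N_0$ be a common denominator for this set, and define
\[
q_0=\log(\lceil2/c_0\rceil N_0).
\]
For $q\ge q_0$, let $N$ be the largest multiple of $N_0$ with
$N\le2^q$, and let $c_q=q\ln2-\ln N$.  Then
$0\le c_q\le N_0/N\le c_0/2$.  By Lemma~\ref{lem:weights}, any
weighted program $M$ with weights in our set satisfies
\begin{equation}
\label{eq:shift}
\IC(M^N)=q+\frac{\max F-c_q}{\ln2}.
\end{equation}

\begin{reftheorem}{\ref{thm:dense}}
There is a constant $q_0$ such that, for every $q\ge q_0$ and
$\epsilon>0$, some program $M$ satisfies $q<\IC(M)<q+\epsilon$.
\end{reftheorem}
\begin{proof}
Let $\delta=\min(c_0/2,\epsilon/4)$.  Apply the construction with
$n=0$, $c=c_q+\delta$, and $G$ so large that $C2^{-G}<\delta$.  By
Lemmas~\ref{lem:lower}, \ref{lem:far}, and~\ref{lem:near}, we have
$|\max F-c|\le C2^{-G}$.  So, $c_q<\max F<c_q+2\delta$, and the
theorem follows from \eqref{eq:shift}.\qed
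\end{proof}

\begin{reftheorem}{\ref{thm:notk}}
Let $q\ge q_0$ be a constant.  Then $B_\IC$ is not a $k$-safety
property for any $k$.
\end{reftheorem}
\begin{proof}
Immediate from Theorems~\ref{thm:gap} and~\ref{thm:dense}.\qed
\end{proof}

\paragraph*{\bf Succinct 3-colorability}
The following problem is NEXP-complete~\cite{py86}: given a boolean
circuit that computes the adjacency relation of a graph on
$\{0,1\}^n$, decide if the graph is 3-colorable.

\begin{reftheorem}{\ref{thm:nexp}}
Let $q\ge q_0$ be a rational constant.  Then $B_\IC$ is coNEXP-hard
for loop-free boolean programs, and coNP-hard for programs given as
tables.
\end{reftheorem}
\begin{proof}
Let a graph on $\{0,1\}^n$ be given.  Let $\gamma=2^{-(J+n)^2}$ and
$G=3(J+n)^2$, so that $2^{-G}=\gamma^3$ and
$(C+1)\gamma^3\le\gamma^2/64$.  Compute a rational $c$ within
$\gamma^3$ of $c_q+\gamma^2/32$.  Then $|c|\le c_0$.  Let $M$ be the
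weighted program constructed for $n$, $G$, and $c$.

Each vertex $v\in\{0,1\}^n$ is a tree node.  Let $x_v=(v,0)$.  We have
$\mu_{x_v}=\lambda\gamma$, and every cell $(x_v,x_{v'})$ has the
output $\odot$.  Replace each $x_v$, both as a row and as a column, by
three duplicates $(x_v,f)$, one for each color $f\in\{1,2,3\}$.  Call
the cell $((x_v,f),(x_{v'},f'))$ \emph{bad} if
\begin{itemize}
\item $v=v'$ and $f\ne f'$, or
\item $v$ and $v'$ are adjacent and $f=f'$.
\end{itemize}
Change the output of every bad cell from $\odot$ to $\ominus$.  Let
$\bar M$ be the resulting weighted program, and let $\bar F$ be its
objective.

Suppose that the graph is 3-colorable.  For both secrets, use $\mu$
with the probability of $x_v$ placed on the duplicate given by a
proper coloring.  Then the bad cells have probability $0$.  By
Lemma~\ref{lem:lower},
\[
\max\bar F\ge c-C\gamma^3\ge c_q+\gamma^2/64 .
\]

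Suppose that the graph is not 3-colorable.  Take any distributions
$\bar a$ and $\bar b$ for $\bar M$, and let $a$ and $b$ be obtained by
merging the duplicates.  If $\min(a_0,b_0)\le1-\xi$, then
$\bar F(\bar a,\bar b)<0\le c_q$ by Lemma~\ref{lem:far}.  Otherwise,
let $\nu$ be the total probability of the bad cells.  By \eqref{eq:F},
applied to $\bar M$, and Lemma~\ref{lem:near},
\[
\bar F(\bar a,\bar b)\le\hat F(a,b)-(\phi_\odot-\phi_\ominus)\nu
\le c+C\gamma^3-\Delta^2-\nu/2 .
\]
If some $a_{x_v}$ or $b_{x_v}$ is less than $\gamma/2$, then
$\Delta\ge\gamma/3$.  If not, draw for each $v$ a row color $f_v$ from
$\bar a$ conditioned on $x_v$, and a column color $f'_v$ from $\bar b$
conditioned on $x_v$, all independently.  In every outcome, some cell
$((x_v,f_v),(x_{v'},f'_{v'}))$ is bad, because otherwise $f$ and $f'$
would be the same proper coloring.  Hence,
\[
\nu=\sum_{v,v'}a_{x_v}b_{x_{v'}}
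\Pr\bigl[((x_v,f_v),(x_{v'},f'_{v'}))\text{ is bad}\bigr]
\ge\gamma^2/4 .
\]
In both cases $\Delta^2+\nu/2\ge\gamma^2/9$, and so
\[
\bar F(\bar a,\bar b)\le c_q+\gamma^2/32+\gamma^2/64-\gamma^2/9<c_q .
\]

By \eqref{eq:shift}, $\IC(\bar M^N)>q+\gamma^2/64$ if the graph is
3-colorable, and $\IC(\bar M^N)\le q$ otherwise.

It remains to represent $\bar M^N$.  The numbers $N$ and $D$ of
Lemma~\ref{lem:weights} are constants.  The inputs and outputs have
names of $O(n+\log G)$ bits.  The output of a cell can be computed in
polynomial time from these names, the circuit for the graph, and the
table $t$.  The table is computable in polynomial time by
Lemma~\ref{lem:tune}.  A bit string that names no row or column is
treated as a duplicate of a fixed one, which does not affect $\IC$.
So, we obtain a loop-free boolean program in polynomial time.

If the graph is given explicitly, and padded with isolated vertices to
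$2^n$ vertices, then $\bar M^N$ has $O(2^n+G)$ rows and columns.  Its
table can then be written in polynomial time, and the second claim
follows from the NP-hardness of 3-colorability.\qed
\end{proof}

\begin{reftheorem}{\ref{thm:promise}}
Let $q>0$ be a rational constant, and let a positive integer $j$ be
given in unary.  The gap problem with $\epsilon=1/j$ is coNP-complete.
If $q\ge q_0$, then the gap problem with $\epsilon=2^{-j}$ is
coNEXP-complete.
\end{reftheorem}
\begin{proof}
Suppose that $\IC(M)>q+\epsilon$.  By Theorem~\ref{thm:approx},
applied to $q+\epsilon/2$ and $\epsilon/2$, there are distributions
$a$ and $b$ with supports of size polynomial in $1/\epsilon$ that give
entropy greater than $q+\epsilon/2$.  Rounding them to rational
distributions with a denominator polynomial in $1/\epsilon$ loses at
most $\epsilon/8$.  A nondeterministic machine can guess such
distributions, run $M$ on all pairs from their supports, compute the
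entropy to within $\epsilon/8$, and accept if the result exceeds
$q+\epsilon/4$.  The machine never accepts when $\IC(M)\le q$, and it
runs in time polynomial in $1/\epsilon$ and the size of $M$.  This
gives both upper bounds.

For coNP-hardness, let $\psi$ be a boolean formula, let $H_1$ have
$\lceil q\rceil+2$ bits, and take the program
$\textsf{if}\;\psi(H_2)\;\textsf{then}\;O:=H_1\;\textsf{else}\;O:=0$.
Its independent capacity is $0$ if $\psi$ is unsatisfiable, and
$\lceil q\rceil+2$ otherwise.  For coNEXP-hardness, the reduction of
Theorem~\ref{thm:nexp} satisfies the promise with
$j=2(J+n)^2+6$.\qed
\end{proof}

\end{document}
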